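# Granger Causality in Extremes under the Kesten–Goldie Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden common cause can make the extremes of one time series appear to drive those of another. Bodik and Pasche showed that Granger causality in extremes resists such confounding under the Grey assumption and a tail-dominance condition. They left open the Kesten–Goldie regime, which governs ARCH-type models. We resolve this problem. If $X$ is not an ancestor of $Y$, the unadjusted causal tail coefficient cannot equal one, and it equals its baseline whenever it exists. No tail dominance is needed: the confounder may have much heavier tails than $X$ would have on its own. For non-negative models, the result holds for every graph and any number of hidden series. Under additional conditions, we prove that the coefficient exists almost surely, with convergence in total variation. Two examples show that hidden mediators can break the lag-one equivalence and that our moment order cannot be lowered.

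## 1 Introduction

Granger causality in extremes (Bodik and Pasche, 2024) asks whether a large $X_t$ forces a large $Y_{t+1}$, given the history of the other series. It is expressed by the equation $\Gamma_{X\to Y\mid\mathcal C}=1$ for a causal tail coefficient adjusted for all remaining series $\mathbf Z$. When $\mathbf Z$ is hidden, one only has the coefficient $\Gamma_{X\to Y\mid\emptyset}$, which conditions on the history of $Y$. The question is whether

$$\Gamma_{X\to Y\mid\mathcal C}=1\iff\Gamma_{X\to Y\mid\emptyset}=1.\tag{1}$$

Theorem 1 of Bodik and Pasche (2024) treats stochastic recurrence equations (SREs) with one hidden series. It proves the difficult implication "$\Longleftarrow$" when the additive noise $B^x_t$ of $X_t$ is regularly varying, as in the Grey assumption, and

$$\limsup_{v\to\infty}\frac{P(X_t>v\mid Y_s,\ s\le t)}{P(B^x_t>v)}<\infty\quad\text{a.s.}\tag{2}$$

The Kesten–Goldie case is posed there as an open problem. In that case an extreme is built up by many moderate multipliers, so it cannot be attributed to one large innovation, and (2) typically fails.

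We prove the following.

- Hidden confounders do not break "$\Longleftarrow$" under the Kesten–Goldie assumption with index $\alpha$, provided that the coefficients of the SRE have moments of order $\alpha$. Without a directed path from $X$ to $Y$, the only possible value of $\Gamma_{X\to Y\mid\emptyset}$ is its baseline (Theorem 1).
- Under further conditions, the whole conditional law of the next values of $Y$ converges almost surely to its baseline law (Theorem 2).
- The implication can fail through a hidden mediator, or when only moments of lower order exist (Proposition 2).

The reason for the robustness is that the history of $Y$ records the slow build-up of an extreme in any of its ancestors. Conditioning on this history removes their Kesten–Goldie tails, but not the tail that $X$ generates itself.

### 1.1 Existing literature and notation

The causal tail coefficient is due to Gnecco et al. (2021). Pasche et al. (2023) adjusted it for observed confounders, and Bodik et al. (2024) adapted it to time series. Bücher and Krali (2026) develop its asymptotic theory and recover ancestral graphs in linear and max-linear models. Leimenstoll and Schienle (2026) allow different tail indices in static linear models. There, a heavier-tailed confounder pushes the unadjusted coefficient to one.

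The closest idea to ours is that of Bodik and Thams (2026), who use a non-extreme observed descendant, called a safeguard, to rule out an extreme confounder in a static model. In our setting the history of $Y$ plays this role. It does not keep the confounder bounded, because an infinite history contains arbitrarily large excursions, and these feed into $X$.

For SREs we rely on Kesten (1973), Goldie (1991) and Grey (1994); see also Buraczewski et al. (2016). Damek et al. (2019) describe how tails are inherited in triangular systems. Two ideas are adapted from filtering theory. One is that observability controls conditional moments, as for the Kalman filter (Bougerol, 1993). The other is that predictions of future observations merge for martingale reasons (Blackwell and Dubins, 1962; van Handel, 2009).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_i$ for the coordinate vectors. Let $\mathcal Y_t=\sigma(Y_s:s\le t)$, and let $P_t$ and $E_t$ denote regular conditional probability and expectation given $\mathcal Y_t$. Positive constants $c,C$ may change from line to line.

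## 2 From stochastic recurrence equations to causality in extremes

### 2.1 Preliminaries for SREs

Let $\mathbf W_t=(X_t,Y_t,\mathbf Z_t)\in\mathbb R^d$ satisfy

$$\mathbf W_t=\mathbf A_t\mathbf W_{t-1}+\mathbf B_t,\qquad t\in\mathbb Z,\tag{3}$$

where $(\mathbf A_t,\mathbf B_t)$ are i.i.d. Put $\mathcal F_t=\sigma(\mathbf A_s,\mathbf B_s:s\le t)$ and $\mathcal C=\sigma(Y_s,\mathbf Z_s:s\le0)$. The coordinates of $X$ and $Y$ are called $x$ and $y$. We assume throughout:

- **(B0)** $P(X_0>v\mid\mathcal C)>0$ a.s. for every $v$.
- **(B1)** $E\log^+\|\mathbf A_0\|+E\log^+|\mathbf B_0|<\infty$, and $E\log\|\mathbf A_n\cdots\mathbf A_1\|<0$ for some $n$.
- **(B2)** The rows $\varepsilon^i_t=(A^{i1}_t,\dots,A^{id}_t,B^i_t)$, $i=1,\dots,d$, are independent.
- **(B4)** Each entry of $\mathbf A_t$ is either a.s. zero or a.s. positive.

The labels follow Bodik and Pasche (2024), whose (B1) is the case $n=1$. Condition (B0) is needed for the adjusted coefficient to be defined. We take the stationary solution $\mathbf W_t=\sum_{k\ge0}\mathbf A_t\cdots\mathbf A_{t-k+1}\mathbf B_{t-k}$.

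The *graph* of the model has an edge $j\to i$ when $A^{ij}_t>0$. Loops and cycles are allowed. The model is *non-negative* if $\mathbf B_t\ge0$ and every directed cycle contains a node $i$ with $P(B^i_t>0)>0$. This allows for recursions of higher order in companion form. The setting of Bodik and Pasche is $d=3$, with $\mathbf B_t$ of either sign.

Let $(a,b)$ be a random pair with $a\ge0$.

**Assumption (Kesten–Goldie, index $\alpha>0$).** We have $Ea^\alpha=1$, $Ea^\alpha\log^+a<\infty$ and $E|b|^\alpha<\infty$. The law of $\log a$ given $a>0$ is non-arithmetic, and $P(au+b=u)<1$ for all real $u$.

**Assumption (Grey, index $\alpha>0$).** We have $Ea^\alpha<1$ and $Ea^{\alpha+\nu}<\infty$ for some $\nu>0$. The tail of $|b|$ is regularly varying with index $\alpha$, and $P(b>v)/P(|b|>v)$ has a positive limit.

Let $X^\circ$ be the stationary solution of $X^\circ_t=a_tX^\circ_{t-1}+b_t$, with i.i.d. copies of $(a,b)$. We use two classical facts. Under the first assumption with $b\ge0$, $v^\alpha P(X_0^\circ>v)$ has a finite positive limit (Kesten, 1973; Goldie, 1991). Under the second, $P(X_0^\circ>v)\sim P(b>v)/(1-Ea^\alpha)$ (Grey, 1994).

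### 2.2 Causality in extremes

Fix a distribution function $F$ with $F<1$ on $\mathbb R$. For $p\ge1$ put $G_p=\max_{1\le j\le p}F(Y_j)$ and

$$\gamma_p(v)=\frac{E_0[G_p\mathbf 1\{X_0>v\}]}{P_0(X_0>v)},\qquad\Gamma^{\rm baseline}_{X\to Y\mid\emptyset}(p)=E_0G_p<1.$$

**Definition 1.** The unadjusted coefficient is $\Gamma_{X\to Y\mid\emptyset}(p)=\lim_{v\to\infty}\gamma_p(v)$, where the limit exists. We omit $p$ when $p=1$. The adjusted coefficient $\Gamma_{X\to Y\mid\mathcal C}$ is defined in the same way, with $p=1$ and with $\mathcal C$ in place of $\mathcal Y_0$. The statement "$\Gamma=1$" means that the limit exists and equals one a.s.

For $p=1$ these are the coefficients of Bodik and Pasche. For $p>1$ we continue to condition only on the history of $Y$, whereas their lagged variant also conditions on earlier values of $X$.

As they observed for $d=3$,

$$\Gamma_{X\to Y\mid\mathcal C}=1\iff x\to y\text{ is an edge}.\tag{4}$$

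Indeed, given $\mathcal C$ and $\varepsilon^y_1$, the variable $Y_1$ equals $A^{yx}_1X_0$ plus a constant. With the edge, dominated convergence gives the limit one. Without it, the coefficient is $E[F(Y_1)\mid\mathcal C]<1$.

## 3 Robustness of causality in extremes to hidden confounders

### 3.1 Conditional moments of the hidden causes

Let $\mathsf U$ consist of $y$ and its ancestors, and let $U_t$ be the corresponding subvector of $\mathbf W_t$.

**Proposition 1.** *Let the model be non-negative or let $d=3$, and suppose that $X$ is not an ancestor of $Y$. Let $E|\varepsilon^i_0|^\beta<\infty$ for all $i\in\mathsf U$. Then*

$$E\big[(E_0|U_0|^\beta)^{r/\beta}\big]<\infty$$

*for every $r\in(0,\beta)$ with $E|Y_0|^r<\infty$. Such an $r$ exists, so $E_0|U_0|^\beta<\infty$ a.s.*

Thus, given the history of $Y$, its ancestors have every moment that their coefficients have, whatever their stationary tail indices. The proof is in Supplement S.2.

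### 3.2 Causality in extremes under the Kesten–Goldie assumption

We say that there is *hidden mediation* if $X$ is an ancestor of $Y$ but not a parent of $Y$. The next theorem is our main result.

**Theorem 1.** *Let the model be non-negative or let $d=3$. Suppose that $(A^{xx}_0,B^x_0)$ satisfies the Kesten–Goldie assumption with index $\alpha$, and that $E\|\mathbf A_0\|^\alpha+E|\mathbf B_0|^\alpha<\infty$.*

- *If $X$ is not an ancestor of $Y$, then for every $p\ge1$,*
$$\liminf_{v\to\infty}\gamma_p(v)\le\Gamma^{\rm baseline}_{X\to Y\mid\emptyset}(p)\le\limsup_{v\to\infty}\gamma_p(v)\quad\text{a.s.}\tag{5}$$
*In particular, $\Gamma_{X\to Y\mid\emptyset}(p)$ equals its baseline, and is less than one, a.s. on the event where it exists.*
- *If there is no hidden mediation, then $\Gamma_{X\to Y\mid\emptyset}=1\Longrightarrow\Gamma_{X\to Y\mid\mathcal C}=1$. In a non-negative model, the full equivalence (1) then holds.*
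- *In a non-negative model and for $p\ge d-1$, we have $\Gamma_{X\to Y\mid\emptyset}(p)=1$ if and only if $X$ is an ancestor of $Y$.*

The proof is in Supplement S.3. For signed models with $d=3$, the implication "$\Longrightarrow$" of (1) is the first part of Theorem 1 of Bodik and Pasche (2024). It holds under their condition (B3) and does not use the Grey assumption.

Statement (5) says more than (1). It also excludes spurious *causality in tail*, meaning a coefficient that differs from its baseline. Moreover, (2) always fails in the non-negative case of the first bullet point. There $P_0(X_0>v)\ge cv^{-\alpha}$ for large $v$, whereas $P(B_0^x>v)=o(v^{-\alpha})$.

**Example (ARCH).** The squares of a multivariate ARCH process satisfy
$$W^i_t=\Big(c_{i0}+\sum_jc_{ij}W^j_{t-1}\Big)\eta_{i,t}^2,$$
with $c_{i0}>0$, $c_{ij}\ge0$ and independent standard Gaussian $\eta_{i,t}$. Theorem 1 applies whenever (B1) holds and $c_{xx}>0$. For instance, let $Z$ be an autonomous parent of $X$ and $Y$ with an arbitrarily small index $\alpha_z<\alpha$. Then $P(X_0>v)\ge cv^{-\alpha_z}$ for large $v$, so the confounder dominates the tail that $X$ would have on its own. Nevertheless, it creates no causality in extremes.

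### 3.3 Existence of the coefficient

A law is *non-lattice* if it is not concentrated on any set $u+h\mathbb Z$.

**Theorem 2.** *Let the model be non-negative or let $d=3$. Suppose that $X$ is not an ancestor of $Y$ and that all parents of $x$ other than $x$ lie in $\mathsf U$. Assume one of the following, for some $\beta>\alpha$.*

- *The model is non-negative, $(A^{xx}_0,B^x_0)$ satisfies the Kesten–Goldie assumption with index $\alpha$, $\log A^{xx}_0$ is integrable and non-lattice, and $E\|\mathbf A_0\|^\beta+E|\mathbf B_0|^\beta<\infty$.*
- *The pair $(A^{xx}_0,B^x_0)$ satisfies the Grey assumption with index $\alpha$, and all entries of $(\mathbf A_0,\mathbf B_0)$ except $B^x_0$ have finite moments of order $\beta$.*

*Then, almost surely and for every $p\ge1$,*

$$\lim_{v\to\infty}\big\|P_0\big((Y_1,\dots,Y_p)\in\cdot\mid X_0>v\big)-P_0\big((Y_1,\dots,Y_p)\in\cdot\big)\big\|_{\rm TV}=0.$$

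*In particular, $\Gamma_{X\to Y\mid\emptyset}(p)$ exists a.s. and equals its baseline.*

The proof is in Supplement S.4. For $d=3$, the condition on the parents can be dropped. If it fails, $Y$ is autonomous and the two laws coincide for every $v$. The second bullet point shows that, in the Grey regime too, a confounder may have an arbitrarily small Kesten–Goldie index.

### 3.4 Limits of the robustness

**Proposition 2.** *Fix $\alpha>0$. In each of the following cases there is a non-negative model with $d=3$ and $E\log\|\mathbf A_0\|<0$ such that $(A_0^{xx},B_0^x)$ satisfies the Kesten–Goldie assumption with index $\alpha$, and $\Gamma_{X\to Y\mid\mathcal C}<1=\Gamma_{X\to Y\mid\emptyset}$.*

- *The graph is any prescribed graph with a loop at $x$ and hidden mediation. All coefficients have moments of all orders, and every pair $(A^{xj}_0,B^x_0)$ with $A_0^{xj}\ne0$ satisfies the Kesten–Goldie assumption with index $\alpha$.*
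- *$X$ is not an ancestor of $Y$, and all coefficients have moments of any prescribed order $\alpha'\in(0,\alpha)$.*

The proof is in Supplement S.5. Together with Theorem 1, it shows that for three series hidden mediation is exactly the graphical obstruction to "$\Longleftarrow$" in the Kesten–Goldie regime.

## 4 Conclusion

Granger causality in extremes is robust to hidden confounders under the Kesten–Goldie assumption, and the unadjusted coefficient can only take its baseline value when there is no causal path. What matters is the integrability of the confounder's one-step coefficients, not its stationary tail. Hidden mediators behave differently, and can make an indirect cause look direct.

Some questions remain. We proved existence of the limit only in the setting of Theorem 2, and we did not treat the lagged coefficient that also conditions on the past of $X$. Our results are population statements that use the entire history of $Y$. It would be useful to know how much of that history an estimator needs.

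# Supplement: Proofs

## S.1 Auxiliary results

For the first lemma, let $M_t$ be i.i.d. square matrices of size at most $d$ that satisfy (B4) and $E\|M_0\|^\alpha<\infty$. Suppose that the node $x$ has a loop and can be reached from every node. Let $\operatorname{de}(i)$ consist of $i$ and its descendants. For $0<q\le\alpha$ and vectors $z\ge0$, define

$$\Pi_k=M_k\cdots M_1,\qquad f_{k,q}(z)=E(e_x^\top\Pi_kz)^q,$$

$$\rho_l(q)=\sup_{k\ge1}\big(E(\Pi_k^{ll})^q\big)^{1/k},\qquad\lambda_i(q)=\max_{l\in\operatorname{de}(i)}\rho_l(q),\qquad\lambda(q)=\max_l\rho_l(q).$$

These numbers are finite, and $\lambda_i\ge\rho_x>0$.

**Lemma S.1.**

*(a) For each $q$ there are $c,C$ such that, for $k>2d$,*
$$c\lambda_i(q)^k\le f_{k,q}(e_i)\le Ck^C\lambda_i(q)^k,\qquad\lambda(q)^k\le E\|\Pi_k\|^q\le Ck^C\lambda(q)^k.$$
*Moreover, $\lambda(q)=\inf_{k\ge1}(E\|\Pi_k\|^q)^{1/k}$, and $\lambda$ is continuous on $(0,\alpha]$.*

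*(b) Let $\lambda(q_0)\le1$. For all $\epsilon>0$ and $p\ge1$ there are $k\ge1$ and $L\ge p$ such that $f_{k+L,q}(z)\le(1+\epsilon)f_{k,q}(z)$ for all $z\ge0$ and all $q\in(0,\alpha]$ near $q_0$.*

*Proof.* (a) Cut a path of length $k$ starting from $i$ at its last visit to $i$, follow the next edge, and repeat. This gives at most $d$ closed walks joined by fewer than $d$ edges. Hence $\Pi_k^{li}$ is at most a sum of $O(k^d)$ terms. Each term is a product of independent factors, which are diagonal entries of products over disjoint time intervals and fewer than $d$ single entries. All nodes involved lie in $\operatorname{de}(i)$, so each term has $q$-th moment at most $C\lambda_i^k$. This proves both upper bounds.

Let $\Pi^{(i)}_n$ be the restriction of $\Pi_n$ to $\operatorname{de}(i)$. For $l\in\operatorname{de}(i)$ and $n,k\ge1$,
$$\big(E\|\Pi^{(i)}_n\|^q\big)^k\ge E(\Pi^{ll}_{nk})^q\ge\big(E(\Pi_k^{ll})^q\big)^n.$$
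So $E\|\Pi^{(i)}_n\|^q\ge\lambda_i^n$, and hence $E\|\Pi_n\|^q\ge\lambda^n$, for all $n\ge1$. In particular, some $l,l'\in\operatorname{de}(i)$ satisfy $E(\Pi_n^{l'l})^q\ge c\lambda_i^n$. Prepend a path from $i$ to $l$, and append a path from $l'$ to $x$ followed by loops, adding $2d$ steps in total. This gives the lower bound on $f_{n+2d,q}(e_i)$.

The formula for $\lambda$ follows. So $\lambda$ is both a supremum and an infimum of continuous functions, and is continuous.

(b) First fix $q=q_0$ and drop it from the notation. For $k>2d$, put $s_{k,i}=f_k(e_i)^{1/q}$ and $g_k(z)=f_k((z_i/s_{k,i})_i)$. The function $g_k$ is nondecreasing and $q$-homogeneous, with $g_k(e_i)=1$. With $\omega=\max(1,q)$, the function $g_k^{1/\omega}$ is subadditive. Therefore
$$g_k(z)\ge\max_iz_i^q,\qquad|g_k(z)^{1/\omega}-g_k(z')^{1/\omega}|\le\sum_i|z_i-z_i'|^{q/\omega}.$$
Fix $\eta>0$. By the Arzelà–Ascoli theorem on the unit sphere, the $g_k$ fall into finitely many classes within which all ratios are at most $1+\eta$.

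By (a), for $2d<k\le n$ the numbers $\log(f_k(e_i)/\lambda_i^k)$ lie in an interval of length $O(\log n)$. Divide it into pieces of length $\log(1+\eta)$. Classifying $k$ by the class of $g_k$ and by these pieces gives $O((\log n)^d)$ types. For large $n$, two multiples $k<k'$ of $p$ have the same type. Since $\lambda_i\le1$, we get $f_{k'}(e_i)\le(1+\eta)f_k(e_i)$ for all $i$, and also $g_{k'}\le(1+\eta)g_k$. Monotonicity and homogeneity give $f_{k'}\le(1+\eta)^2f_k$.

Choose $(1+\eta)^2<1+\epsilon$. Both functions are positive and jointly continuous in $(q,z)$ for unit vectors $z\ge0$, so the bound with $1+\epsilon$ extends to $q$ near $q_0$. ∎

**Lemma S.2.** *Let $a_1,a_2,\dots$ be positive and i.i.d., with $Ea_1^\alpha=1$ and $Ea_1^\beta<\infty$ for some $\beta>\alpha$. Let $\log a_1$ be integrable and non-lattice. Put $\mu=Ea_1^\alpha\log a_1>0$ and $h_k(u)=e^{\alpha u}P(a_1\cdots a_k>e^u)$. Then $h_k\le1$, and for some $c>0$, as $k\to\infty$:*

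*(a) $h_k(u)\le e^{-ck^{1/3}}$ whenever $|u-k\mu|\ge k^{2/3}$;*

*(b) $h_k(u')\le(1+o(1))h_k(u)+e^{-ck^{1/3}}$, uniformly over $|u-u'|\le k^{1/4}$.*

*Proof.* Let $\Lambda(\theta)=\log Ea_1^\theta$. Markov's inequality gives $h_k(u)\le\exp\{k\Lambda(\theta)-(\theta-\alpha)u\}$ for $0<\theta<\beta$. Taking $\theta=\alpha$ gives $h_k\le1$. Taking $\theta=\alpha\pm c_1k^{-1/3}$ with $c_1$ small, and expanding $\Lambda$ to second order, gives (a).

For (b) we may assume $|u'-k\mu|<k^{2/3}$. The theorem of Petrov (1965) states that, uniformly for $\theta$ in compact subsets of $(0,\beta)$,
$$P\Big(\sum_{i\le k}\log a_i>k\Lambda'(\theta)\Big)\sim\frac{e^{-kI(\Lambda'(\theta))}}{\theta\sqrt{2\pi k\Lambda''(\theta)}},\qquad I(\Lambda'(\theta))=\theta\Lambda'(\theta)-\Lambda(\theta).$$
Between $u/k$ and $u'/k$ we have $I'=\theta=\alpha+O(k^{-1/3})$. Thus $kI(u'/k)-kI(u/k)=\alpha(u'-u)+o(1)$, and $h_k(u')/h_k(u)\to1$ uniformly. ∎

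The last lemma is a version of the logarithmic potential argument of sequential prediction.

**Lemma S.3.** *Let $(N_k)_{k\ge0}$ be a non-negative martingale, $T\ge2$, $p\ge1$ and $0<\epsilon<1$. Then*
$$\sum_{k\ge0}P\big(N_k\le T,\ |N_{k+p}-N_k|>\epsilon(N_k+1/T)\big)\le11p\,\epsilon^{-2}\log(4T^2).$$

*Proof.* The function $\varphi(z)=\log\frac{z+1/T}{z+4T}$ is concave on $[0,\infty)$, has a bounded derivative, and takes values in $[-\log(4T^2),0]$. Let $0\le z\le T$, and let $z'\ge0$ satisfy $|z'-z|\le\epsilon(z+1/T)$. Then
$$-\varphi''(z')\ge\tfrac34(z'+1/T)^{-2}\ge\tfrac3{16}(z+1/T)^{-2}.$$
The gap $\varphi(N_k)+\varphi'(N_k)(N_{k+p}-N_k)-\varphi(N_{k+p})$ is therefore at least $3\epsilon^2/32$ on the $k$-th event, and it is always non-negative. Its mean is $E\varphi(N_k)-E\varphi(N_{k+p})$. These means sum to at most $p\log(4T^2)$. ∎

## S.2 Proof of Proposition 1

The process $U$ solves an autonomous SRE. Products of principal submatrices of $\mathbf A_t$ are dominated entrywise by the full products, so this SRE satisfies (B1). For small $r$, the norm of a product of $n$ of its matrices then has $r$-th moment less than one. The series for $U_0$ gives $E|U_0|^r<\infty$, so a suitable $r$ exists.

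Write $U_j=\Phi_jU_0+\Psi_j$ for $0\le j\le d$, where $\Phi_0=I$, $\Psi_0=0$ and the $(\Phi_j,\Psi_j)$ are independent of $\mathcal F_0$. Put
$$D=\max_j(\|\Phi_j\|+|\Psi_j|)\ge1,\qquad c_0=ED^\beta<\infty.$$
Let $\mathcal K$ be the non-negative orthant in a non-negative model, and the whole space otherwise. Then $U_0\in\mathcal K$.

**Observability.** For each nonzero $u\in\mathcal K$, we have $\max_j|e_y^\top\Phi_ju|>0$ a.s. In the non-negative case, follow a path to $y$ from a node where $u$ is positive. For $d=3$ we have $\mathsf U\subseteq\{y,z\}$. Then either $u_y\ne0$, or $e_y^\top\Phi_1u=A^{yz}_1u_z\ne0$.

It follows that
$$\eta(L):=\sup_{u\in\mathcal K,\,|u|=1}E\Big[D^\beta\,\mathbf 1\big\{\max_j|e_y^\top\Phi_ju|\le2D/L\big\}\Big]\longrightarrow0\qquad(L\to\infty).$$
Indeed, if $L_n\to\infty$ and $u_n\to u$, the indicators tend to zero a.s. Compactness and dominated convergence then apply.

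**A conditional contraction.** Fix $\epsilon>0$ and $L\ge1$. Put
$$Y^*=\max_{0\le j\le d}|Y_j|,\qquad K=\big(1+\epsilon^{-1}E_0(Y^*)^r\big)^{1/r},\qquad\mathcal E=\{Y^*\le K\}\in\mathcal Y_d.$$
Then $EK^r<\infty$ and $P_0(\mathcal E^c)\le\epsilon$. For $v>0$ let $\phi(u)=\min(|u|,v)^\beta$.

If $|U_0|\le LK$, then $|U_d|\le DLK$. If $|U_0|>LK$, then $\phi(U_d)\le D^\beta\phi(U_0)$, and $\mathcal E$ implies
$$\max_j\frac{|e_y^\top\Phi_jU_0|}{|U_0|}\le\frac{K+D}{LK}\le\frac{2D}L.$$
Consequently,
$$E[\phi(U_d)\mathbf 1_{\mathcal E}\mid\mathcal F_0]\le\eta(L)\phi(U_0)+c_0(LK)^\beta.$$
We also have $E[\phi(U_d)\mid\mathcal F_0]\le c_0(\phi(U_0)+1)$.

Let $N_t=E_t\phi(U_t)$ and $\delta=r/\beta$. Jensen's inequality on $\mathcal E$ and Hölder's inequality on $\mathcal E^c$ give
$$E_0N_d^\delta\le\big(\eta(L)N_0+c_0(LK)^\beta\big)^\delta+\epsilon^{1-\delta}c_0^\delta(N_0+1)^\delta.$$
Choose $L$ and $\epsilon<1$ with $\eta(L)^\delta+\epsilon^{1-\delta}c_0^\delta\le1/2$. Since $(N_t)$ is bounded and stationary, taking expectations yields
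$$EN_0^\delta\le2c_0^\delta(L^rEK^r+1).$$
The right side does not depend on $v$. Let $v\to\infty$. ∎

## S.3 Proof of Theorem 1

**Setup.** Suppose that $X$ is not an ancestor of $Y$. Let $\mathsf V$ consist of $x$ and its ancestors outside $\mathsf U$. The corresponding subvector satisfies
$$V_t=M_tV_{t-1}+Q_t=\sum_{k\ge0}M_t\cdots M_{t-k+1}Q_{t-k},$$
where $M_t=\mathbf A^{\mathsf{VV}}_t$ and $Q_t=\mathbf A_t^{\mathsf{VU}}U_{t-1}+\mathbf B^{\mathsf V}_t$. By (B2), the rows indexed by $\mathsf V$ are independent of the whole process $U$. No path from $\mathsf V$ enters $\mathsf U$, so Lemma S.1 applies to $M_t$.

Suppose the coefficients have moments of order $\beta$. In this section $\beta=\alpha$. Define the stationary sequence
$$\xi_t=1+\sup_{j\ge t}E_j|Q_t|^\beta.$$
We have $E_j|Q_t|^\beta\le C(1+E_j|U_{t-1}|^\beta)$. Given $\mathcal Y_{t-1}$, the sequence $(E_j|U_{t-1}|^\beta)_{j\ge t-1}$ is a non-negative martingale. By the maximal inequality, its supremum exceeds $u$ times its initial value with conditional probability at most $1/u$. Hence Proposition 1 gives
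$$E\xi_0^\delta<\infty\quad\text{for some }\delta\in(0,1).\tag{S.1}$$

Let $\omega=\max(1,\beta)$. For $0<q\le\beta$, the functional $(E_j|\cdot|^q)^{1/\omega}$ is subadditive. Thus, for $t\le j$ and $J\subseteq\{0,1,\dots\}$,
$$\Big(E_j\Big|\sum_{k\in J}M_t\cdots M_{t-k+1}Q_{t-k}\Big|^q\Big)^{1/\omega}\le\sum_{k\in J}\big(E\|\Pi_k\|^q\,\xi_{t-k}\big)^{1/\omega}.\tag{S.2}$$

If $\mathsf U=\{y\}$, then $G_p$ is a function of $Y_0$ and of noise independent of $\mathcal F_0$, so (5) is immediate. In the signed case with $d=3$ we may therefore assume $\mathsf U=\{y,z\}$ and $\mathsf V=\{x\}$. Write $a_t=A^{xx}_t$.

By (B1), $\lambda(q)<1$ for all small $q$, while $\lambda(\alpha)\ge Ea_0^\alpha=1$. Let $\alpha_*\in(0,\alpha]$ be the smallest solution of $\lambda(q)=1$. If $\mathsf V=\{x\}$, then $\alpha_*=\alpha$. For $0<q<\alpha_*$, put
$$m_q(t,j)=1+E_j(X_t^+)^q.$$
Here $E\|\Pi_k\|^q$ decays geometrically. So (S.1) and (S.2) give $Em_q(0,0)^{\delta/\omega}<\infty$, and $\log m_q(0,0)$ is integrable.

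**Claim 1.** *Almost surely, $m_q(0,0)\to\infty$ as $q\uparrow\alpha_*$.*

By Fatou's lemma, it suffices to prove $E_0(X_0^+)^{\alpha_*}=\infty$ a.s.

*Non-negative case.* Choose $l$ with $\rho_l(\alpha_*)=1$. It lies on a cycle, and this cycle contains a node $i$ with $P(B^i_0>0)>0$. Then $\lambda_i(\alpha_*)=1$. The sum
$$\sum_{k\ge0}(M_0\cdots M_{-k+1})^{xi}B^i_{-k}\le X_0$$
is independent of $Y$. Its terms tend to zero a.s., but their moments of order $\alpha_*$ stay bounded away from zero by Lemma S.1(a). By dominated convergence, the sum cannot have a finite moment of order $\alpha_*$.

*Signed case.* We use the usual exponential change of measure. Let $\mathcal U=\sigma(U_t:t\in\mathbb Z)$. Under $\tilde P$, give each row $\varepsilon^x_t$ with $t\ge1$ the density $a_t^\alpha$ relative to its original law, and leave the other rows unchanged. Write
$$X_n=\pi_n(X_0+\Sigma_n),\qquad\pi_n=a_1\cdots a_n,\qquad\Sigma_n=\sum_{i=1}^nQ_i/\pi_i.$$
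Since $\tilde E\log a_1\in(0,\infty)$, the product $\pi_n$ grows exponentially $\tilde P$-a.s. The inequality $a^\alpha\log^+u\le a^\alpha\log^+a+u^\alpha/\alpha$, together with $E\log^+|U_0|<\infty$, gives $\tilde E\log^+|Q_1|<\infty$. Hence $\Sigma_n$ converges $\tilde P$-a.s. to a finite $\Sigma$.

Given $\mathcal U$, the variables $X_0$ and $\Sigma$ are independent. The law of $X_0$ given $\mathcal U$ equals its law given $\mathcal C$, because $X_0$ is a function of the past of $U$ and of independent noise. By (B0), this law is unbounded above. Therefore
$$\chi:=\tilde E[((X_0+\Sigma)^+)^\alpha\mid\mathcal U]>0\quad\text{a.s.}$$
For an integer $l\ge1$, let
$$T_n(l)=E[(X_n^+)^\alpha\mathbf 1\{X_n>l\}\mid\mathcal U]=\tilde E[((X_0+\Sigma_n)^+)^\alpha\mathbf 1\{X_n>l\}\mid\mathcal U].$$
Fatou's lemma gives $\liminf_nT_n(l)\ge\chi$. The sequence $(T_n(l))_n$ is stationary, so Poincaré recurrence gives $T_0(l)\ge\liminf_nT_n(l)$ a.s. Thus $T_0(l)\ge\chi$ for every $l$. This forces $E[(X_0^+)^\alpha\mid\mathcal U]=\infty$ a.s., and Claim 1 follows.

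**Claim 2.** *For every $\epsilon>0$ there are $L\ge p$ and a random variable $\zeta\ge0$ with $E\zeta^\delta<\infty$ such that, for all $q<\alpha_*$ close to $\alpha_*$,*
$$m_q(L,L)\le(1+\epsilon)\,m_q(0,L)+\zeta.\tag{S.3}$$

For $\eta>0$ and all real $u,u'$, we have $((u+u')^+)^q\le(1+\eta)(u^+)^q+C_\eta|u'|^q$, uniformly in $0<q\le\alpha$. Below, $u'$ is a finite partial sum of the series for $X_L$. By (S.2), its contribution is at most a constant times a finite sum of the $\xi_t$, uniformly in $q$. This defines $\zeta$.

In the signed case, take $L=p$ and $u=a_L\cdots a_1X_0$, and use $Ea_0^q\le1$.

In the non-negative case, take $k,L$ from Lemma S.1(b), applied with $q_0=\alpha_*$ and tolerance $\eta$. Take $u=e_x^\top M_L\cdots M_{-k+1}V_{-k}$. These matrices are independent of $(V_{-k},Y)$, so
$$E_Lu^q=E_Lf_{k+L,q}(V_{-k})\le(1+\eta)E_Lf_{k,q}(V_{-k})\le(1+\eta)E_LX_0^q.$$
The last step uses $X_0\ge e_x^\top M_0\cdots M_{-k+1}V_{-k}$. Choosing $(1+\eta)^2\le1+\epsilon$ proves Claim 2.

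**Proof of the first bullet point.** Put $R_q=m_q(0,L)/m_q(0,0)$, so that $E_0R_q=1$. By stationarity and (S.3),
$$0=E\log\frac{m_q(L,L)}{m_q(0,0)}\le E\log\big((1+\epsilon)R_q+\epsilon\big)+E\log\Big(1+\frac{\zeta}{\epsilon\,m_q(0,0)}\Big).$$
As $q\uparrow\alpha_*$, the last term tends to zero by Claim 1 and dominated convergence. Now use
$$\log z\le2(\sqrt z-1),\qquad\sqrt{(1+\epsilon)R_q+\epsilon}\le\sqrt{R_q}+\sqrt{\epsilon R_q}+\sqrt\epsilon.$$
These give $\liminf_{q\uparrow\alpha_*}E\sqrt{R_q}\ge1-2\sqrt\epsilon$. By the Cauchy–Schwarz inequality, $E|R_q-1|\le2(2-2E\sqrt{R_q})^{1/2}$. Hence
$$\limsup_{q\uparrow\alpha_*}E|R_q-1|\le4\epsilon^{1/4}.$$

Since $G_p$ is $\mathcal Y_L$-measurable,
$$\bar\gamma_q:=\frac{E_0[G_p(1+(X_0^+)^q)]}{m_q(0,0)}=E_0[G_pR_q].$$
The left side depends on neither $L$ nor $\epsilon$. So $\bar\gamma_q\to E_0G_p$ in $L^1$, and therefore a.s. along some sequence $q\uparrow\alpha_*$.

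On the other hand, Fubini's theorem gives
$$\bar\gamma_q=\frac{E_0G_p+\int_0^\infty\gamma_p(v)\,qv^{q-1}P_0(X_0>v)\,dv}{1+\int_0^\infty qv^{q-1}P_0(X_0>v)\,dv}.$$
The denominator tends to infinity by Claim 1, while any fixed interval $[0,v_0]$ carries weight at most $v_0^q$. Every limit point of $\bar\gamma_q$ thus lies between $\liminf_v\gamma_p(v)$ and $\limsup_v\gamma_p(v)$. This proves (5).

**Proof of the remaining bullet points.** By (5), $\Gamma_{X\to Y\mid\emptyset}(p)=1$ implies that $X$ is an ancestor of $Y$. Without hidden mediation it is then a parent, and (4) applies.

Conversely, in a non-negative model, a path of length $j$ from $x$ to $y$ gives $Y_j\ge\vartheta X_0$, with $\vartheta>0$ independent of $\mathcal F_0$. For $p\ge j$ we get $\gamma_p(v)\ge EF(\vartheta v)\to1$. We can take $j=1$ for a parent and $j\le d-1$ for any ancestor. ∎

## S.4 Proof of Theorem 2

Here $\mathsf V=\{x\}$. Let $X^\circ$ solve the scalar recursion with coefficients $(a_t,B^x_t)$. It is independent of $Y$. The density of the first law in the theorem with respect to the second is $P_p(X_0>v)/P_0(X_0>v)$. By Scheffé's lemma under $P_0$, it suffices to prove that this ratio tends to one a.s.

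**The Grey case.** Choose $q\in(\alpha,\beta]$ with $Ea_0^q<1$. Apply (S.1) and (S.2) to $X-X^\circ$, whose input is $Q_t-B^x_t$. This gives $E_j|X_0-X_0^\circ|^q<\infty$ a.s. for $j\in\{0,p\}$. For each $\eta\in(0,1)$, it follows that $P_j(X_0>v)$ lies between $P(X_0^\circ>(1+\eta)v)$ and $P(X_0^\circ>(1-\eta)v)$, up to an error $O(v^{-q})$. By regular variation, $P_j(X_0>v)\sim P(X_0^\circ>v)$ for both values of $j$.

**The Kesten–Goldie case.** Put $H_j(s)=e^{\alpha s}P_j(X_0>e^s)$ for $j\in\{0,p\}$. Since $X_0\ge X_0^\circ$, we have $H_0(s)\ge c>0$ for large $s$.

Fix $\epsilon\in(0,1)$ and let $S$ run through the powers of two. With $\delta,\omega$ as in (S.1) and (S.2), put
$$w=S^{1/5},\qquad n=\lceil3S/w\rceil,\qquad T=S^{\omega+2/\delta+1},\qquad I_i=[e^{iw},e^{(i+1)w})\quad(0\le i<n).$$

**Step 1: choice of a past time.** Apply Lemma S.3 to each of the $n$ martingales $k\mapsto E_k[X_0^\alpha\mathbf 1\{X_0\in I_i\}]$. The probabilities, summed over $i$ and $k$, total $O(S^{4/5}\log S)$. So there is a deterministic integer $k=k(S)\in[S^{9/10},2S^{9/10}]$ for which the sum over $i$ is $O(S^{-1/10}\log S)$. This is summable over $S$.

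Let $N_j(i)=E_j[X_{-k}^\alpha\mathbf 1\{X_{-k}\in I_i\}]$. By stationarity and the Borel–Cantelli lemma, a.s. for all large $S$ and all $i<n$,
$$N_0(i)\le T\ \Longrightarrow\ |N_p(i)-N_0(i)|\le\epsilon\,(N_0(i)+1/T).\tag{S.4}$$

**Step 2: a polynomial bound.** By (S.1) and the Borel–Cantelli lemma, $\xi_{-i}\le\Xi(1+i)^{2/\delta}$ for all $i\ge0$, with $\Xi$ a.s. finite. For $q=\alpha-1/S$ and large $S$, we have $Ea_0^q\le e^{-\mu/(2S)}$. Then (S.2) gives
$$(E_jX_{-k}^q)^{1/\omega}\le\Xi^{1/\omega}\sum_{i\ge0}e^{-\mu i/(2\omega S)}(1+k+i)^{2/(\delta\omega)}=O\big(S^{1+2/(\delta\omega)}\big).$$
Thus, a.s. for large $S$, $E_j\min(X_{-k},e^{4S})^\alpha\le e^4E_jX_{-k}^q\le T$. In particular,
$$\sum_{i<n}N_j(i)\le T,\qquad P_j(X_{-k}\ge e^{3S})\le Te^{-3\alpha S}.\tag{S.5}$$

**Step 3: approximation of the tail.** We show that a.s., uniformly for $s\in[S,2S]$,
$$H_j(s)=(1+o(1))\sum_{i<n}h_k(s-iw)N_j(i)+o(1).\tag{S.6}$$
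Write $X_0=\pi X_{-k}+\Delta$, where $\pi=a_0\cdots a_{-k+1}$ and $\Delta\ge0$. By (S.2), $E_j\Delta^\beta\le e^{O(k)}$ a.s. Since $k=o(S)$,
$$e^{\alpha s}P_j(\Delta>e^s/S)\le S^\beta e^{-(\beta-\alpha)S+O(k)}\to0.$$
It therefore suffices to prove that $e^{\alpha s'}P_j(\pi X_{-k}>e^{s'})$ has the form of the right side of (S.6), both for $s'=s$ and for $s'=s+\log(1-1/S)$.

The factor $\pi$ is independent of $(X_{-k},Y)$. We split according to the value of $X_{-k}$.

- The event $\{X_{-k}<1\}$ contributes at most $h_k(s')$, which tends to zero by Lemma S.2(a).
- The event $\{X_{-k}\ge e^{nw}\}$ contributes at most $Te^{-\alpha S}\to0$, by (S.5).
- The event $\{X_{-k}\in I_i\}$ contributes $E_j[X_{-k}^\alpha h_k(s'-\log X_{-k})\mathbf 1\{X_{-k}\in I_i\}]$.

In the last case, the argument of $h_k$ differs from $s-iw$ by at most $w+1\le k^{1/4}$. Apply Lemma S.2(b) in both directions. By (S.5), the additive errors total $O(Te^{-ck^{1/3}})\to0$. This proves (S.6).

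**Step 4: conclusion.** By (S.4), (S.5) and $h_k\le1$, the sums in (S.6) for $j=p$ and $j=0$ differ by at most $\epsilon$ times the sum for $j=0$, plus $n/T=o(1)$. Since $H_0\ge c$, we obtain
$$\limsup_{s\to\infty}|H_p(s)/H_0(s)-1|\le\epsilon\quad\text{a.s.}$$
Let $\epsilon\to0$ along a sequence. ∎

## S.5 Proof of Proposition 2

Let $\nu_\sigma$ be the law of $\exp(\sigma N-\alpha\sigma^2/2)$, where $N$ is standard Gaussian. Its moment of order $q$ is $e^{-q(\alpha-q)\sigma^2/2}$. This equals one for $q=\alpha$, and tends to zero as $\sigma\to\infty$ for $0<q<\alpha$. Its tail satisfies $\bar\nu_\sigma(2u)/\bar\nu_\sigma(u)\to0$ as $u\to\infty$.

In both constructions, the entries of $\mathbf A_0$ that do not have law $\nu_\sigma$ sum to at most $7/10$. For $0<q<\min(1,\alpha)$ we have $\log(7/10+u)\le\log(7/10)+Cu^q$. Hence $E\log\|\mathbf A_0\|<0$ for large $\sigma$. Condition (B0) holds because $X_0\ge B^x_0$, which is unbounded and independent of $\mathcal C$. There is no edge $x\to y$, so $\Gamma_{X\to Y\mid\mathcal C}<1$.

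**First bullet point.** The graph contains $x\to z\to y$. Let the nonzero entries of $\varepsilon^x_t$, including $B^x_t$, be independent with law $\nu_\sigma$. Let the other nonzero entries of $\mathbf A_t$ equal $1/10$, and let $B^y_t,B^z_t$ be standard exponential.

Then $Z_{-1}\le10Y_0$, and $(\varepsilon^x_{-1},\varepsilon^x_0)$ is independent of $\mathcal Y_0$. Fix $K\ge1$ and put $K'=\max(K,Y_{-1},10Y_0)$. We have
$$P_0(X_0>v,\ X_{-1}\le K)\le4\,\bar\nu_\sigma\Big(\frac v{4K'}\Big),\qquad P_0(X_0>v)\ge\bar\nu_\sigma(8K')\,\bar\nu_\sigma\Big(\frac v{8K'}\Big),$$
where the second bound uses $X_0\ge A_0^{xx}B^x_{-1}$. So $P_0(X_{-1}\le K\mid X_0>v)\to0$ for every $K$. Since $Y_1\ge X_{-1}/100$, we get $\Gamma_{X\to Y\mid\emptyset}=1$.

**Second bullet point.** Choose $\alpha'<\theta<\theta+\epsilon<q<\alpha$, and let
$$Z_t=\tfrac12Z_{t-1}+B^z_t,\qquad X_t=a_tX_{t-1}+\tfrac1{10}Z_{t-1}+B^x_t,\qquad Y_t=\tfrac1{10}\eta_tZ_{t-1}+B^y_t.$$
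All noises are independent. Here $a_t\sim\nu_\sigma$, with $\sigma$ so large that also $E(2a_t)^q<1$. Further, $P(B^z_t>u)=u^{-\theta}$ for $u\ge1$, $P(\eta_t\le u)=u^\epsilon$ on $[0,1]$, and $B^x_t,B^y_t$ are standard exponential.

On $\{Z_{-1}\le K\}$ we have $Z_{-1-k}\le2^kK$, and hence
$$X_0\le\sum_{k\ge0}a_0\cdots a_{-k+1}(2^kK+B^x_{-k}).$$
This sum is independent of $Y$ and has a finite moment of order $q$. Thus $P_0(X_0>v,\ Z_{-1}\le K)=O(v^{-q})$.

Given $\mathcal F_{-1}$, the variable $Y_0$ has a density $g(u\mid Z_{-1})$ on $(0,\infty)$ that satisfies
$$e^{-u}\min\{1,(10u/z)^\epsilon\}\le g(u\mid z)\le1.$$
By Bayes' formula, there are random $c,c'>0$ such that, for large $v$,
$$\begin{aligned}P_0(Z_{-1}>v)&\ge cv^{-\epsilon}P_{-1}(v<Z_{-1}\le3v)\\&\ge cv^{-\epsilon}P(v<B^z_{-1}\le2v)\,P_{-1}(Z_{-2}\le2v)\ \ge\ c'v^{-\theta-\epsilon}.\end{aligned}$$
Since $X_0\ge Z_{-1}/10$ and $\theta+\epsilon<q$, it follows that $P_0(Z_{-1}\le K\mid X_0>v)\to0$ for every $K$. Finally, $Y_1\ge\eta_1Z_{-1}/20$, with $\eta_1>0$ independent of $\mathcal F_0$. Hence $\Gamma_{X\to Y\mid\emptyset}=1$. ∎
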